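# The communication cost of estimating differential networks

Claude

*Autonomous unpublished manuscript*

## Summary

A sparse difference between two Gaussian precision matrices can be recovered from logarithmically many observations, even if the matrices themselves are dense. This paper studies how many bits must pass between the two groups for this to be done. Two sites each hold $n$ observations on $p$ genes, the covariance eigenvalues are bounded away from zero and infinity, and the precision matrices differ in at most $s\le p/2$ upper triangular entries, each by at least $\delta\le 1/40$. When $n\ge\delta^{-2}\log p$, every interactive procedure is shown to need order $p\min(p,\delta^{-2})/(n\delta^2)$ bits; up to two bits, this holds even for detecting one changed edge. A polynomial-time procedure with shared randomness recovers the signed differential network at this cost, up to a factor $\log^4(2s)$ and an additive term $s\log^3(np)$, once $n$ exceeds $\delta^{-2}+s$ by logarithmic factors. For fixed $s$ the bounds agree to within a constant unless the additive term dominates.

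*Some key words*: Communication complexity; Differential network; Fisher information; Lower bound; Precision matrix.

## 1. Introduction

Comparisons of genetic networks often involve cohorts collected by different laboratories or hospitals. Each cohort gives a large expression matrix, while the object of interest is a short list of gene pairs whose dependence has changed. It is natural to ask whether the list can be found without moving the data.

Let $X_i\sim N(\mu_X,\Sigma_X)$ and $Y_i\sim N(\mu_Y,\Sigma_Y)$ $(i=1,\ldots,n)$ be independent vectors of $p$ expression levels, with precision matrices $\Omega_X=\Sigma_X^{-1}$ and $\Omega_Y=\Sigma_Y^{-1}$. The differential network is $\Delta_0=\Omega_Y-\Omega_X$. Zhao et al. (2014) showed that, under an incoherence condition, a fixed number of changes of size $\delta$ can be recovered from order $\delta^{-2}\log p$ observations. They stressed that their estimator bypasses the individual networks, which may therefore be dense. One might hope that the individual networks can also be bypassed in the exchange between the groups, so that its length depends mainly on the number of changes.

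This paper shows how far that is possible. Put $N_\delta=p\min(p,\delta^{-2})$. For well-conditioned covariance matrices, a fixed number of changes and $n$ at least a large multiple of $\delta^{-2}\log p$, the number of bits needed is of exact order

$$
\frac{N_\delta}{n\delta^2},\tag{1}
$$

as long as (1) is at least $\log^3(np)$.

Suppose that $\delta\ge p^{-1/2}$. At the sample size of Zhao et al. (2014), (1) is of order $np/\log^2p$, which is within logarithmic factors of one bit for every measurement taken. Larger samples shorten the exchange, but a polylogarithmic exchange requires $n$ to be nearly $p\delta^{-4}$. The density of the individual networks, which does not affect the order of the sample size, multiplies the cost by a factor of up to $\delta^{-2}$.

## 2. Previous approaches

Work on differential networks generally assumes that both samples are in one place. This includes the estimators of Zhao et al. (2014), Liu et al. (2017) and Yuan et al. (2017), the sample size lower bounds of Gangrade et al. (2017), and the minimax rate of Zhao et al. (2024). Distributed methods for graphical models, such as those of Arroyo & Hou (2016) and Xu et al. (2016), combine samples from a single sparse network.

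The statistical communication bounds of Braverman et al. (2016), Dagan & Shamir (2018) and Barnes et al. (2020) concern machines that sample a common distribution and individually have too little data. Here each site can estimate all of its own covariances to accuracy of order $\delta$. The difficulty comes from the unknown network that the two groups share.

Two earlier results are closer. Andoni et al. (2019) showed that the cost of testing equality of two discrete distributions falls as the sample size grows. Bar-Yossef et al. (2004) showed that order $m/a^2$ bits are needed to decide whether two vectors of length $m$ are at supremum distance at most 1 or at least $a$. Their bound has the form (1) with $a=\delta n^{1/2}$. It does not apply directly, because their inputs are chosen adversarially, whereas sample covariances are random and dependent and the change is sparse only after matrix inversion. The lower bound below combines their inequality for Hellinger distances, Lemma A1, with a Fisher information bound in the style of Barnes et al. (2020).

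The upper bound uses the sweep operator (Dempster, 1969) and a progress argument of the kind used for greedy selection (Shalev-Shwartz et al., 2010). Its search step is an adaptive method for finding large coordinates (Charikar et al., 2004; Indyk et al., 2011), built on quantized Gaussian projections (Datar et al., 2004). I know of no earlier matching bounds on the communication needed for differential networks.

## 3. Two-site estimation of the difference of two precision matrices

### 3·1. *Protocols*

Write $|\cdot|_2$ for the Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry, and $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ for the spectral and Frobenius norms.

The first site holds the $X_i$ and the second holds the $Y_i$. They share a source of random numbers that is independent of the data. In a protocol they exchange bits, each a function of the speaker's sample, the earlier bits and the shared randomness. The earlier bits and the shared randomness determine who speaks next and when to stop. The second site then reports an answer, which may also depend on its own sample. The cost is the largest number of bits that can be sent. Private randomization is a special case, and the number of rounds is unrestricted.

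### 3·2. *A partially inverted covariance matrix*

Each site can estimate its covariance matrix, but $\Sigma_X-\Sigma_Y$ may be dense and may vanish at a changed edge. The precision matrices have a sparse difference but cannot in general be estimated. The following matrix lies between the two. For a set $U$ of genes with complement $R$, let

$$
M_U(\Sigma)=\begin{pmatrix}\Sigma_{UU}^{-1}&-\Gamma^{\mathrm T}\\-\Gamma&-\Psi\end{pmatrix},\qquad
\Gamma=\Sigma_{RU}\Sigma_{UU}^{-1},\qquad \Psi=\Sigma_{RR}-\Gamma\Sigma_{UR},
$$

and put $D_U=M_U(\Sigma_Y)-M_U(\Sigma_X)$. If $U$ is empty, then $D_U=\Sigma_X-\Sigma_Y$. If $U$ contains every gene involved in a change, then $D_U=\Delta_0$. In between, the large entries of $D_U$ indicate genes that should be added to $U$.

Given $\nu\ge 2|U|$ independent $N(0,\Sigma)$ vectors $Z_i$, let $\hat\Sigma=\nu^{-1}\sum_iZ_iZ_i^{\mathrm T}$. Define $\hat M_U$ to be $M_U(\hat\Sigma)$ with the $U\times U$ block multiplied by $(\nu-|U|+1)/\nu$ and the $R\times R$ block by $\nu/(\nu-|U|)$.

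The difference of the two estimates contains noise in all $p^2$ entries, which makes it expensive to search. However, only order $N_\delta$ entries of $M_U$ can be as large as $\delta$. Soft thresholding at each site confines the noise to these entries, and the sites need not tell each other where they are.

### 3·3. *Implementation*

The protocol takes as inputs $s$, $\delta$ and the eigenvalue bound $\kappa$ of § 4. The constants $\gamma,c_0,c_1,C_0,C_1,C_2$ depend only on $\kappa$ and are fixed in the Appendix. Let $Q_t=C_0s(1-\gamma)^t$, and let $T$ be the first $t$ with $Q_t<c_0\delta^2$. For $t=0,\ldots,T$, put

$$
\eta_t=\max\{\delta,(Q_t/s)^{1/2}\},\quad \tau_t=c_1\eta_t,\quad w_t=(\delta/\eta_t)^{1/2},\quad W=\sum_{t=0}^Tw_t,\quad \epsilon_t=\frac{w_t}{100W}.
$$

Each site replaces its data by the $n-1$ Helmert contrasts, which are independent $N(0,\Sigma)$ vectors, and divides them into batches. Batch $t<T$ has size $n_t=\lceil n\max(w_t/W,1/T)/8\rceil$, and batch $T$ takes the remaining $n_T$ vectors. Starting from $U_0=\emptyset$, stage $t$ has three steps.

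*Step* 1. Each site computes $\hat M_{U_t}$ from batch $t$ and applies $x\mapsto\mathrm{sgn}(x)(|x|-\tau_t)_+$ to the entries. It keeps the pairs $j\le k$ outside $U_t\times U_t$ if $t<T$, and all pairs $j\le k$ if $t=T$.

*Step* 2. The sites apply the search of Lemma A5 to these two vectors, with parameters $\tau_t$, $\epsilon_t$, $r=\lceil C_1s\rceil$ and $q_t=\lceil C_1s+C_1N_\delta/(n_t\tau_t^2\epsilon_t)\rceil$. The result is a list $L_t$ of pairs known to both.

*Step* 3. If $t<T$, the genes appearing in $L_t$ are added to $U_t$ to give $U_{t+1}$. If $t=T$, the first site sends its unthresholded entries on $L_T$, truncated to $[-\kappa^2,\kappa^2]$ and rounded to multiples of $1/n$. The second site subtracts these from its own and keeps the differences that exceed $\delta/2$ in absolute value. These form the upper triangle of the symmetric estimate $\hat\Delta$, whose other upper triangular entries are zero.

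The protocol stops and reports zero if the total length of the lists exceeds $C_2sT$, or if the cost would exceed the bound (4) below. It uses polynomially many arithmetic operations.

## 4. Theoretical properties

Throughout, $p\ge16$, $1\le s\le p/2$, $0<\delta\le1/40$ and $n\ge\delta^{-2}\log p$. By Fano's inequality, a sample size of this order is needed even when the data are pooled. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between appearances.

*Condition* 1. The eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[1/\kappa,\kappa]$, for a constant $\kappa\ge2$.

*Condition* 2. At most $s$ entries of $\Delta_0$ on or above the diagonal are nonzero, and each of these is at least $\delta$ in absolute value.

No sparsity or incoherence is assumed for the individual matrices. Let $B^*$ be the least cost of a protocol that, whenever Conditions 1 and 2 hold, recovers the signs of all entries of $\Delta_0$ with probability at least $3/4$.

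**Theorem 1.** *Let $2\le d\le p$, and consider precision matrices with $\|\Omega-I\|_2\le1/20$ and at most $d$ nonzero entries in each row. Suppose that, for all pairs of such matrices, a protocol of cost $B$ distinguishes $\Delta_0=0$ from a single changed edge of magnitude $\delta$, with both error probabilities at most $1/4$. Then*

$$
B+2\ge c\,\frac{p\min(d,\delta^{-2})}{n\delta^2}.\tag{2}
$$

*Moreover, $B^*\ge c\{N_\delta/(n\delta^2)+s\log p\}$.*

The matrices in (2) meet the assumptions of Zhao et al. (2014) with $s=1$. Indeed $|\Sigma-I|_\infty\le1/19$, so in their notation $\mu<1/4$ and $\sigma^S_{\min}>1/2$. Their estimator therefore solves these problems from order $\delta^{-2}\log p$ pooled observations.

The reason for Theorem 1 is that an exchange cannot respond only to the difference between the networks. If it responds to an edge changing in one group, it must also respond to that edge changing in both groups, although $\Delta_0$ is then zero. It must therefore carry Fisher information of order $\delta^{-2}$, on average, about each of order $N_\delta$ shared edges. One bit carries total information of order at most $n$.

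The next result shows that there is essentially no other obstacle.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold and that, for a sufficiently large $C$,*

$$
n\ge C\{\delta^{-2}\log(2s)\log p+s\log^2(2s/\delta)\}.\tag{3}
$$

*The protocol of § 3·3 has cost at most*

$$
C\left\{\log^4(2s)\,\frac{N_\delta}{n\delta^2}+s\log^3(np)\right\}.\tag{4}
$$

*With probability at least $9/10$, all entries of $\hat\Delta$ have the same signs as those of $\Delta_0$, and*

$$
|\hat\Delta-\Delta_0|_\infty\le C(\log p/n)^{1/2},\qquad \|\hat\Delta-\Delta_0\|_{\mathrm F}\le C(s\log p/n)^{1/2}.
$$

These are the error rates of Zhao et al. (2014). Their incoherence condition and bound on $\sum_{j,k}|(\Delta_0)_{jk}|$ are replaced here by the eigenvalue and minimum signal conditions. The first term of (4) loses no logarithm of $p$, $n$ or $1/\delta$, so Theorems 1 and 2 give the following.

**Corollary 1.** *Fix $s$ and $\kappa$. If $n$ is at least a sufficiently large multiple of $\delta^{-2}\log p$ and $N_\delta/(n\delta^2)\ge\log^3(np)$, then $B^*$ lies between two positive constant multiples of $N_\delta/(n\delta^2)$.*

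For comparison, let $B_d^*$ be defined as $B^*$, with the added restriction that each row of $\Omega_X$ and $\Omega_Y$ has at most $d$ nonzero entries.

**Corollary 2.** *If $2\le d\le\min(p,\delta^{-2})$, $p$ is sufficiently large and $n\ge C(d^2+\delta^{-2})\log p$, then*

$$
c\,\frac{pd}{n\delta^2}-2\le B_d^*\le C\left\{\frac{pd\log^2p}{n\delta^2}+s\log^3(np)\right\}.
$$

Thus the cost grows with the degree of the individual networks, and Theorem 2 shows that the growth stops at degree $\delta^{-2}$.

## 5. Discussion

The constants in Theorem 2 have not been optimized and the protocol has not been studied numerically. Its purpose is to establish that the lower bound is attained. When $s$ grows, or when (1) is small, the bounds differ by logarithmic factors. Sample sizes below (3) are not covered by the upper bound.

The protocol is interactive, and it is open whether a single message can attain (1) to within a constant. For unequal sample sizes, Theorem 1 applies with the larger and Theorem 2 with the smaller, so the results are sharp when the two are comparable. It would be useful to know the cost when one site holds a very large reference cohort.

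## Appendix

### *Proofs of theorems*

For a given protocol, let $P_{\Omega_1,\Omega_2}$ be the joint law of the shared randomness and the bits sent, when the two samples have mean zero and precision matrices $\Omega_1$ and $\Omega_2$. Let $\rho(P,Q)=\int(\mathrm dP\,\mathrm dQ)^{1/2}$. The first lemma is the inequality of Bar-Yossef et al. (2004), applied to parameters in place of inputs.

**Lemma A1.** *For any protocol and any $\Omega$ and $\Omega'$,*

$$
2\rho(P_{\Omega,\Omega},P_{\Omega',\Omega'})\le\rho(P_{\Omega,\Omega},P_{\Omega,\Omega'})+\rho(P_{\Omega',\Omega},P_{\Omega',\Omega'}).
$$

*Proof.* Fix the shared randomness. The event that the bit string equals $m$ is the intersection of an event for the first sample and an event for the second. Its probability therefore has the form $a_m(\Omega_1)b_m(\Omega_2)$. Multiply $2\{a_m(\Omega)a_m(\Omega')\}^{1/2}\le a_m(\Omega)+a_m(\Omega')$ by $\{b_m(\Omega)b_m(\Omega')\}^{1/2}$, sum over $m$, and average over the shared randomness. □

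**Lemma A2.** *Let $Z_1,\ldots,Z_{2n}$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is block diagonal with blocks of size at most $n$, $\|\Sigma\|_2\le2$ and $n\ge\log p$. Let $S$ agree with $\sum_i(Z_iZ_i^{\mathrm T}-\Sigma)$ on the diagonal blocks and be zero elsewhere. If $\Pi$ is a function of the $Z_i$ with at most $2^b$ values, then $E\|E(S\mid\Pi)\|_{\mathrm F}^2\le Cn(b+1)$.*

*Proof.* A standard Gaussian $u\times v$ matrix has spectral norm greater than $u^{1/2}+v^{1/2}+x$ with probability at most $e^{-x^2/2}$ (Davidson & Szarek, 2001). Apply this to each block with $x=3(2n)^{1/2}$. The event $\mathcal E=\{\|S\|_2\le100n\}$ then fails with probability at most $pe^{-9n}\le p^{-8}$. Since $E\|S\|_{\mathrm F}^4\le Cp^4n^2$, Jensen's inequality and the Cauchy–Schwarz inequality give

$$
E\|E(S1_{\mathcal E^{\mathrm c}}\mid\Pi)\|_{\mathrm F}^2\le Cn.
$$

For $|x|\le1/4$, one has $-x-\tfrac12\log(1-2x)\le2x^2$. Hence, for a symmetric matrix $V$ with the same block structure and $\|V\|_2\le1/8$,

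$$
\log E\exp\{\mathrm{tr}(VS)\}\le4n\|\Sigma^{1/2}V\Sigma^{1/2}\|_{\mathrm F}^2\le16n\|V\|_{\mathrm F}^2.
$$

Let $P_m=\mathrm{pr}(\Pi=m)>0$, $S_m=E(S1_{\mathcal E}\mid\Pi=m)$ and $V=S_m/(800n)$. Then $\|V\|_2\le1/8$, and

$$
\mathrm{tr}(VS_m)\le\log E[\exp\{\mathrm{tr}(VS)1_{\mathcal E}\}\mid\Pi=m]\le\log(2/P_m)+16n\|V\|_{\mathrm F}^2.
$$

Rearranging gives $\|S_m\|_{\mathrm F}^2\le1000\,n\log(2/P_m)$. Finally, $\sum_mP_m\log(2/P_m)\le(b+1)\log2$. □

For the next lemma, let $\mathrm{KL}_U$ be the Kullback–Leibler divergence between the $U$-marginals of $N(0,\Sigma_X)$ and $N(0,\Sigma_Y)$, with expectation under the former and $\mathrm{KL}_\emptyset=0$. Put $K(U)=\mathrm{KL}_{\{1,\ldots,p\}}-\mathrm{KL}_U$. Let $\mathcal P_U$ be the set of ordered pairs outside $U\times U$, and write $\|A\|_{\mathcal P}$ for the Euclidean norm of the entries of $A$ indexed by $\mathcal P$.

**Lemma A3.** *Under Conditions 1 and 2, there are constants $\gamma\in(0,1/2)$, $c_0\in(0,1)$ and $C_0\ge1$, depending only on $\kappa$, for which the following hold.*

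(i) *$K(\emptyset)\le C_0s$, and $K(U)<c_0\delta^2$ implies $D_U=\Delta_0$.*

(ii) *$\|D_U\|_{\mathcal P_U}^2\le CK(U)$.*

(iii) *If $U'\supseteq U$ and $U'\times U'$ contains every pair of $\mathcal P_U$ at which $|D_U|\ge4\tau$, then*

$$
K(U')\le(1-2\gamma)K(U)+C\tau^2\min\{s,K(U)/\delta^2\}.
$$

*Proof.* Write $\Delta=\Delta_0$ and $D=D_U$. Block inversion gives

$$
\Psi=\Omega_{RR}^{-1},\qquad\Gamma=-\Psi\Omega_{RU},\qquad\Sigma_{UU}^{-1}=\Omega_{UU}-\Omega_{UR}\Psi\Omega_{RU}.\tag{A1}
$$

Thus $\Psi$ has eigenvalues in $[1/\kappa,\kappa]$, $\|\Gamma\|_2\le\kappa^2$, and

$$
D_{RR}=\Psi_Y\Delta_{RR}\Psi_X,\qquad D_{RU}=\Psi_Y(\Delta_{RU}+\Delta_{RR}\Gamma_X).\tag{A2}
$$

It follows that $\|D\|_{\mathcal P_U}\le C\|\Delta\|_{\mathcal P_U}$.

Let $\mathcal S$ be the support of $\Delta$ within $\mathcal P_U$, and put $v=\|D\|_{\mathcal S}$. Taking inner products of the identities (A2) with $\Delta_{RR}$ and $\Delta_{RU}$, respectively, gives

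$$
\kappa^{-2}\|\Delta_{RR}\|_{\mathrm F}\le v,\qquad\kappa^{-1}\|\Delta_{RU}\|_{\mathrm F}\le v+\kappa^3\|\Delta_{RR}\|_{\mathrm F}.
$$

Hence $\|D\|_{\mathcal S}$, $\|D\|_{\mathcal P_U}$ and $\|\Delta\|_{\mathcal P_U}$ are within constant factors of one another.

For $U'\supseteq U$, put $R'=U'\setminus U$. By the chain rule, $K(U)-K(U')$ is the expected divergence between the conditional laws of the genes in $R'$ given those in $U$. These laws are normal, with coefficients $\Gamma_{R'U}$ and covariance $\Phi=\Psi_{R'R'}$. Therefore

$$
2\{K(U)-K(U')\}=\sum_i(x_i-1-\log x_i)+\mathrm{tr}\{\Phi_Y^{-1}D_{R'U}(\Sigma_X)_{UU}D_{R'U}^{\mathrm T}\},
$$

where the $x_i\in[\kappa^{-2},\kappa^2]$ are the eigenvalues of $\Phi_Y^{-1/2}\Phi_X\Phi_Y^{-1/2}$. On this interval $x-1-\log x$ is comparable to $(x-1)^2$, and $\sum_i(x_i-1)^2$ is comparable to $\|D_{R'R'}\|_{\mathrm F}^2$. So $K(U)-K(U')$ is comparable to $\|D\|^2_{\mathcal P_U\cap(U'\times U')}$.

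Taking $U'$ to contain all genes shows that $K(U)$ is comparable to $\|D\|_{\mathcal P_U}^2$, and hence to $\|\Delta\|_{\mathcal P_U}^2$. This proves (ii), and the first part of (i) because $\|\Delta\|_{\mathrm F}^2\le2s\kappa^2$. If $K(U)<c_0\delta^2$ with $c_0$ small, then $\|\Delta\|_{\mathcal P_U}<\delta$. By Condition 2, $\Delta$ then vanishes on $\mathcal P_U$, and (A1) gives $D=\Delta$.

Under the hypothesis of (iii),

$$
\|D\|^2_{\mathcal P_U\cap(U'\times U')}\ge\|D\|_{\mathcal S}^2-16\tau^2|\mathcal S|.
$$

Here $\|D\|_{\mathcal S}^2\ge cK(U)$ and $|\mathcal S|\le\min\{2s,CK(U)/\delta^2\}$, which proves (iii). □

**Lemma A4.** *Let $\Sigma$ have eigenvalues in $[1/\kappa,\kappa]$, and let $U$ be fixed with $|U|\le\nu/2$. Then $\|M_U\|_{\mathrm F}^2\le Cp$, and for every pair $(j,k)$ and $0<x\le1$,*

$$
\mathrm{pr}\{|(\hat M_U-M_U)_{jk}|>x\}\le C\exp(-c\nu x^2).
$$

*Proof.* The blocks of $M_U$ have bounded spectral norms, which gives the first claim. The second uses three properties of the Wishart distribution (Muirhead, 1982, Theorems 3.2.10 and 3.2.12).

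For a fixed $v\ne0$, the ratio $\nu\,v^{\mathrm T}\Sigma_{UU}^{-1}v/v^{\mathrm T}\hat\Sigma_{UU}^{-1}v$ is chi-squared with $\nu-|U|+1$ degrees of freedom. The matrix $\nu\Psi(\hat\Sigma)$ is Wishart with $\nu-|U|$ degrees of freedom and scale $\Psi$. Given $\hat\Sigma_{UU}$, the entry $\Gamma(\hat\Sigma)_{jk}$ is normal with mean $\Gamma_{jk}$ and variance $\Psi_{jj}(\hat\Sigma_{UU}^{-1})_{kk}/\nu$.

Chi-squared tail bounds and polarization handle the two diagonal blocks. By the first property, the conditional variance in the third is at most $C/\nu$ outside an event of probability $Ce^{-c\nu}$. This handles the remaining block. □

**Lemma A5.** *Let $r,q\ge1$ be integers, $\tau>0$ and $0<\epsilon\le1/2$. The sites hold vectors $a$ and $b$ of length at most $p^2$. Suppose that $x=b-a$ satisfies, for some unknown set $H$ with $|H|\le r$,*

$$
\max_{i\notin H}|x_i|\le\tau/6,\qquad\sum_{i\notin H}x_i^2\le q\tau^2.
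$$

*There is a protocol producing a list $L$, known to both sites, that contains $\{i:|x_i|\ge\tau\}$ with probability at least $1-\epsilon$. It satisfies $E|L|\le Cr$, and its expected number of bits is at most $C\{q\log(r/\epsilon)+r\ell\log(r\ell/\epsilon)\}$, where $\ell=\log(pq)$.*

*Proof.* To test a set $J$ of indices, draw shared independent standard normal $g_i$ and a uniform $u$ on $(0,1)$. The first site announces the parity of $\lfloor u+\tau^{-1}\sum_{i\in J}g_ia_i\rfloor$, and the second does the same with $b$. The bits differ with probability $E\{\mathrm{dist}(\sigma Z,2\mathbb Z)\}$, where $\sigma=|x_J|_2/\tau$ and $Z\sim N(0,1)$. Since

$$
(1-\cos\pi z)/\pi\le\mathrm{dist}(z,2\mathbb Z)\le|z|,
$$

this probability is at most $1/4$ if $\sigma\le1/4$, and at least $(1-e^{-\pi^2/2})/\pi>0{\cdot}31$ if $\sigma\ge1$. Repeat independently, and call $J$ positive if the proportion of disagreements exceeds $0{\cdot}28$. By Hoeffding's inequality, $C\log(1/\epsilon')$ bits give error probability at most $\epsilon'$ in both cases, for any $\epsilon'\le1/2$.

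Let $j_0=\lceil\log_2q\rceil$. Assign the indices uniformly at random to distinct leaves of a complete binary tree of depth $2j_0+\lceil2\log_2p\rceil$, and identify each node with the set of indices below it. Call depth $j_0+j$ level $j$. Test every node at level 0, and thereafter the children of positive nodes, using error probability $\epsilon/\{8r(j+1)^2\}$ at level $j$. Let $L$ be the set of indices at positive leaves.

At most $r$ indices have $|x_i|\ge\tau$, and every node containing one has $\sigma\ge1$. A union bound over their ancestors shows that all are found with probability at least $1-\epsilon$.

Call a node loaded if $|x_J|_2>\tau/4$. At each level, at most $r$ nodes meet $H$. If a loaded node does not meet $H$, then for each of its members $i$, the other members have sum of squares greater than $\tau^2/16-\tau^2/36>\tau^2/32$. Two given indices share a node at level $j$ with probability at most $2^{-j}/q$. By Markov's inequality, a given $i\notin H$ therefore lies in such a node with probability at most $32\cdot2^{-j}$. Every loaded node has $16\sum_{i\in J}x_i^2/\tau^2\ge1$, so the expected number of loaded nodes at level $j$ is at most $r+512q2^{-j}$.

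Let $z_j$ be the expected number of nodes tested at level $j$. A tested node that is not loaded is positive with probability at most $1/8$. Hence

$$
z_0\le2q,\qquad z_{j+1}\le2(r+512q2^{-j}+z_j/8),
$$

and by induction $z_j\le3r+4096q2^{-j}$. At the leaves $j\ge j_0$, so $E|L|\le Cr$. Summing $Cz_j\log\{8r(j+1)^2/\epsilon\}$ over the at most $C\ell$ levels bounds the expected number of bits. □

*Proof of Theorem* 1. Let the second site announce its decision, so that there are at most $2^{B+1}$ bit strings for each value of the shared randomness.

Put $d_0=\min\{d,\max(2,\lfloor c_*\delta^{-2}\rfloor)\}$, where $c_*\le1$ is a small absolute constant; then $d_0\le n$. Form $\lfloor p/d_0\rfloor$ disjoint blocks of $d_0$ genes, and treat any remaining genes as singletons. There are $N_0\ge pd_0/8$ unordered pairs $e$ of distinct genes in a common block. For $\theta=(\theta_e)$, let $\Theta$ be the symmetric matrix with these entries and zeros elsewhere. Put $\Omega_\theta=I+\Theta$ and

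$$
G=\{\theta\in[-\delta,\delta]^{N_0}:\|\Theta\|_2\le1/20\}.
$$

The set $G$ is convex and is a product over blocks. Let $\lambda$ be the uniform probability measure on $G$. With $1_e$ the unit vector for $e$, put $G_e=\{\theta\in G:\theta+\delta1_e\in G\}$.

First, $\lambda(G_e)\ge1/4$. To see this, let $\Theta_b$ be the block containing $e$, and draw its entries independently and uniformly from $[-\delta,\delta]$. If $d_0=2$, then $\|\Theta_b\|_2\le1/40$. Otherwise $E\|\Theta_b\|_2\le C\delta d_0^{1/2}$, by the norm bound for symmetric matrices with independent, centred, sub-Gaussian entries (Vershynin, 2018, Corollary 4.4.8), and this is at most $1/160$ for small $c_*$. In both cases the event $\{\theta_e\le0,\ \|\Theta_b\|_2\le1/40\}$ has probability at least $1/4$. Conditioning on $\|\Theta_b\|_2\le1/20$ can only increase this probability, and within $G$ the event implies $\theta\in G_e$.

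Next fix $\theta\in G_e$, and write $\Omega=\Omega_\theta$ and $\Omega'=\Omega_{\theta+\delta1_e}$. The announced decision shows that $P_{\Omega,\Omega}$ and $P_{\Omega,\Omega'}$ are at total variation distance at least $1/2$, so their affinity $\rho$ is at most $3^{1/2}/2$. The same is true of $P_{\Omega',\Omega}$ and $P_{\Omega',\Omega'}$. By Lemma A1,

$$
1-\rho(P_{\Omega,\Omega},P_{\Omega',\Omega'})\ge1-3^{1/2}/2\ge1/8.\tag{A3}
$$

Let $\mathcal F_e(\theta)$ be the Fisher information for $\theta_e$ in the family $P_{\Omega_\theta,\Omega_\theta}$. Given the shared randomness, the probability $P_\theta(m)$ of a bit string is either identically zero or a positive smooth function of $\theta$. Write the increment of $P_\theta(m)^{1/2}$ as the integral of its derivative and apply the Cauchy–Schwarz inequality. The left-hand side of (A3) is then at most $(\delta/8)\int_0^\delta\mathcal F_e(\theta+t1_e)\,\mathrm dt$.

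Integrate this over $G_e$. By convexity $G_e+t1_e\subseteq G$ for $0\le t\le\delta$, and $\lambda$ is uniform, so

$$
1/4\le\lambda(G_e)\le\delta^2\int_G\mathcal F_e(\theta)\,\mathrm d\lambda(\theta).\tag{A4}
$$

In this family all $2n$ observations have the same distribution, and the score for $\theta_e$ in the full data is $-S_e$, with $S$ as in Lemma A2. The score in the bit string $\Pi$ is $-E(S_e\mid\Pi)$. Applying Lemma A2 for each value of the shared randomness gives $\sum_e\mathcal F_e(\theta)\le Cn(B+2)$. Summing (A4) over $e$ yields $N_0\le Cn\delta^2(B+2)$, which proves (2).

For the last claim, take $\Omega_Y=I$ and $\Omega_X=I+\delta A$, where $A$ is the adjacency matrix of $s$ disjoint edges. The number of choices of $A$ is

$$
\frac{p!}{(p-2s)!\,2^ss!}\ge\frac{(p/\mathrm e)^{2s}}{p^s}=(p/\mathrm e^2)^s.
$$

Given its own sample and the shared randomness, the second site has at most $2^B$ possible answers. Sign recovery therefore requires $2^B\ge(3/4)(p/\mathrm e^2)^s$, so $B^*\ge cs\log p$. Combining this with (2) for $d=p$ completes the proof. □

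*Proof of Theorem* 2. Take $\gamma$, $c_0$ and $C_0$ from Lemma A3. Then $T\le C\log(2s/\delta)$ and $\eta_T=\delta$. At most $C\log(2s)$ stages have $w_t=1$, and the other weights are bounded by a geometric series, so $1\le W\le C\log(2s)$. By (3), $n_T\ge n/4$, and for every $t$,

$$
n_t\ge\frac{nw_t}{8W},\qquad n_t\ge\frac n{8T}\ge4C_2sT\ge2|U_t|.\tag{A5}
$$

The last inequality holds at any stage that is reached, by the stopping rule. Choose $c_1\le1/4$ small enough that all $\tau_t\le1$ and

$$
C\tau_t^2\min(s,Q_t/\delta^2)\le\gamma Q_t,\tag{A6}
$$

where $C$ is the constant in Lemma A3(iii). This is possible because $\eta_t^2\min(s,Q_t/\delta^2)=Q_t$.

Suppose that stage $t$ is reached with $K(U_t)\le Q_t$, which is true for $t=0$. Condition on the earlier stages, so that $U_t$ is fixed and batch $t$ is independent of it. Let $x$ be the second site's vector in Step 1 minus the first site's. Let $y$ be the same difference computed from the population matrices, and put $z=x-y$. Write $D=D_{U_t}$.

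Soft thresholding is a contraction, so $|y_i|\le|D_i|$. If $t<T$, Lemma A3(ii) gives $|y|_2^2\le CQ_t\le Cs\tau_t^2$. If $t=T$, Lemma A3(i) gives $D=\Delta_0$, so $y$ has at most $s$ nonzero entries. In both cases $H=\{i:|y_i|>\tau_t/12\}$ satisfies

$$
|H|\le Cs,\qquad\sum_{i\notin H}y_i^2\le Cs\tau_t^2.\tag{A7}
$$

Let $\mathcal E_t$ be the event that $|\hat M_{U_t}-M_{U_t}|_\infty\le\tau_t/24$ at both sites. By (A5), $n_t\tau_t^2\ge cn\delta^2/(Ww_t^3)$. Lemma A4 and (3) then give $\mathrm{pr}(\mathcal E_t^{\mathrm c})\le Cp^{2-a/w_t}$, where $a$ can be made as large as desired by increasing the constant in (3). Since $e^{-1/w_t}\le w_t$ and $W\le C\log p$, this probability is at most $\epsilon_t$.

On $\mathcal E_t$, one has $|z|_\infty\le\tau_t/12$. Moreover, $z_i=0$ unless entry $i$ of one of the two population matrices exceeds $\tau_t/2$ in absolute value. By Lemma A4 there are at most $\min(p^2,Cp/\tau_t^2)\le CN_\delta$ such entries. Integrating the tail bound of that lemma gives $E(|z|_2^21_{\mathcal E_t})\le CN_\delta/n_t$. Hence, with probability at least $1-2\epsilon_t$,

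$$
|z|_\infty\le\tau_t/12,\qquad|z|_2^2\le CN_\delta/(n_t\epsilon_t).\tag{A8}
$$

Call the stage regular if $K(U_t)\le Q_t$ and (A8) holds. By (A7) and (A8), a regular stage satisfies the hypotheses of Lemma A5 when $C_1$ is large enough. Also $|x_i-D_i|\le2\tau_t+\tau_t/12$, so $|D_i|\ge4\tau_t$ implies $|x_i|\ge\tau_t$. With conditional probability at least $1-\epsilon_t$, the list $L_t$ contains all these pairs. For $t<T$, Lemma A3(iii) and (A6) then give

$$
K(U_{t+1})\le(1-2\gamma)Q_t+\gamma Q_t=Q_{t+1}.
$$

For $t=T$, the list contains the upper triangular support of $\Delta_0$, because $4\tau_T\le\delta$.

It remains to check the stopping rules. Regularity of a stage is determined before its search begins, so Lemma A5 bounds the expected totals over regular stages. The expected total length of their lists is at most $CsT$. Also

$$
q_t\le Cs+CW^2w_t^2\,\frac{N_\delta}{n\delta^2},\qquad\log(r/\epsilon_t)\le C\{\log(2s)+\log(1/w_t)\}.
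$$

Now $\sum_tw_t^2\{\log(2s)+\log(1/w_t)\}\le CW\log(2s)$. Each of $T$, $\log(pq_t)$ and $\log(r/\epsilon_t)$ is at most $C\log(np)$. The expected number of bits in the searches of regular stages is therefore at most

$$
CW^3\log(2s)\,\frac{N_\delta}{n\delta^2}+Cs\log^3(np).
$$

Step 3 adds at most $CC_2sT\log n$ bits. Choose $C_2$ and the constant in (4) so that, by Markov's inequality, each limit is exceeded during regular stages with probability at most $1/100$. The constant in (3) is chosen last.

By induction, with probability at least $1-3\sum_t\epsilon_t-2/100=0{\cdot}95$, every stage is regular, the protocol is not stopped, $D_{U_T}=\Delta_0$, and $L_T$ contains the upper triangular support. Since $n_T\ge n/4$, Lemma A4 shows that, outside a further event of probability $1/100$, all the differences in Step 3 have error at most $C(\log p/n)^{1/2}$. Truncation does not increase the error, as $|M_U|_\infty\le\kappa^2$. By (3) the error is less than $\delta/2$. The final thresholding thus keeps exactly the nonzero entries of $\Delta_0$, with their signs, and both error bounds follow. □

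*Proof of Corollary* 2. The lower bound is (2). For the upper bound, Ren et al. (2015, Theorem 3) give an estimator of a precision matrix with eigenvalues in $[1/\kappa,\kappa]$ and at most $d\le cn/\log p$ nonzero entries per row. Its elementwise error is at most $C\max\{d\log p/n,(\log p/n)^{1/2}\}$ with probability tending to one as $p\to\infty$. Under the stated assumptions this is at most $\varepsilon=C(\log p/n)^{1/2}\le\delta/48$.

Let each site apply this estimator to its Helmert contrasts and soft threshold at $\varepsilon$. The difference of the results departs from $\Delta_0$ in at most $2pd$ entries, each by at most $4\varepsilon$. Lemma A5 applies to the upper triangles with $\tau=\delta/2$, $r=s$, $\epsilon=1/100$ and $q=\lceil32pd\varepsilon^2/\tau^2\rceil$. Limit the number of bits and the length of the list by Markov's inequality, and finish as in Step 3. □
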